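# A short proof of strong convergence for an extragradient algorithm with variable coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge (2012) gave an algorithm for finding a fixed point of an asymptotically κ-strict pseudocontraction in the intermediate sense that also solves a monotone, Lipschitz variational inequality in a Hilbert space. We give a three-step proof of his strong convergence theorem, using only the basic properties of the metric projection. We assume that the pseudocontraction is continuous, that a common solution lies in a prescribed ball, that the parameters lie in Ge's ranges, and that the averaging step has nonnegative weights. The original proof uses the last condition without stating it, and we show that the theorem is false if it is omitted. Under these assumptions, the proof also identifies the limit as the common solution nearest to the starting point.

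**Mathematics Subject Classification:** 47H09; 47J20.

**Keywords:** fixed point, variational inequality, shrinking projection method, extragradient method

## 1 Introduction

In what follows, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. A mapping $A:C\to H$ is *monotone* and *$L$-Lipschitz continuous*, where $L>0$, when

$$\langle Ax-Ay,x-y\rangle\ge0\quad\text{and}\quad\|Ax-Ay\|\le L\|x-y\|,\qquad\forall x,y\in C.$$

Its variational inequality has the solution set

$$\Omega=\{u\in C:\langle Au,v-u\rangle\ge0\ \text{ for all }v\in C\}.$$

We write $F(S)$ for the fixed point set of $S:C\to C$. Following Sahu, Xu and Yao [1], we call $S$ an *asymptotically $\kappa$-strict pseudocontraction in the intermediate sense* when

$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(x-S^nx)-(y-S^ny)\|^2+c_n\tag{1.1}$$

for all $x,y\in C$ and $n\ge1$. Here $\kappa\in[0,1)$, and $\{\gamma_n\}$, $\{c_n\}$ are nonnegative sequences tending to $0$.

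For nonexpansive $S$, Nadezhkina and Takahashi [2] obtained strong convergence to a point of $F(S)\cap\Omega$ by adding a hybrid projection step to Korpelevich's extragradient method [3]. Ceng and Yao [4] treated the class (1.1) under extra conditions, including boundedness of $F(S)\cap\Omega$. Ge [5] removed these conditions. His algorithm has nested sets, as in the shrinking projection method of Takahashi, Takeuchi and Kubota [6], and variable coefficients, as in Ge, Liang and Xiao [7]. The approach was later extended to equilibrium problems and finite families of mappings in [8].

**Theorem A** (as stated in [5, Theorem 3.1]). *Suppose that $A:C\to H$ is monotone and $L$-Lipschitz continuous, that $S:C\to C$ is uniformly continuous and satisfies (1.1), and that $F(S)\cap\Omega\ne\emptyset$. Take $x_1\in C$, and take $r_0>0$ such that some point of $F(S)\cap\Omega$ is within distance $r_0$ of $x_1$. For some $a\in(\kappa,1)$ and $b\in(0,1-a)$, let*

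$$\alpha_n\in(a,1),\qquad\beta_n\in(b,1-a),\qquad\lambda_n\in\big(b/L,(1-a)/L\big).$$

*Starting from $C_0=C$, define for $n\ge1$*

$$\begin{cases}
y_n=P_C(x_n-\lambda_nAx_n),\\
t_n=P_C(x_n-\lambda_nAy_n),\\
z_n=(1-\alpha_n-\hat\beta_n)x_n+\alpha_nt_n+\hat\beta_nS^nt_n,\\
C_n=\{z\in C_{n-1}:\|z_n-z\|^2\le\|x_n-z\|^2-(\alpha_n-\kappa)\hat\beta_n\|t_n-S^nt_n\|^2+\theta_n\},\\
x_{n+1}=P_{C_n}x_1,
\end{cases}\tag{1.2}$$

*where*

$$\hat\beta_n=\frac{\beta_n}{1+\|x_n-x_1\|^2},\qquad\theta_n=\beta_n\big(2\gamma_n(1+r_0^2)+c_n\big).$$

*Then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ have a common strong limit in $F(S)\cap\Omega$.*

This statement must be read with the understanding that the weights in $z_n$ are nonnegative, that is,

$$\alpha_n+\hat\beta_n\le1\quad\text{at each step.}\tag{1.3}$$

This holds, for instance, if $\alpha_n+\beta_n\le1$, as assumed in [4]. Condition (1.3) is not listed in [5], but inequality (3.7) there relies on it. Example 3.4 below shows that Theorem A fails without it.

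The proof in [5] has seven steps. It invokes a convergence theorem for projections onto varying convex sets, an asymptotic Lipschitz estimate for the powers $S^n$ from [1], and Rockafellar's theorem that the sum of $A$ and the normal cone operator of $C$ is maximal monotone. The first of these can be replaced by a known Cauchy sequence argument, which we take from Bauschke, Chen and Wang [9, Lemma 1.2]. Their abstract theorem, however, has no error terms $\theta_n$. It also assumes the two properties that must be proved here: that the sets $C_n$ retain the solutions, and that a limit with vanishing residual is a solution. Maximal monotonicity and Lipschitz estimates for $S^n$ are still used in later work on related algorithms, such as Hieu [10].

We prove the theorem without any of the three results. A single Pythagorean inequality controls the error term, gives convergence and identifies the limit. That the limit is a solution then follows by letting $n\to\infty$ in (1.1) and in the inequality that characterizes $y_n$.

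## 2 Preliminaries

We use the following notation.

- An arrow $\to$ denotes convergence in norm.
- $B_r(x_1)$ is the closed ball of radius $r$ about $x_1$.

The projection onto a nonempty closed convex set $K\subset H$ is nonexpansive and satisfies

$$\langle x-P_Kx,P_Kx-v\rangle\ge0,\qquad\forall x\in H,\ v\in K.\tag{2.1}$$

Expanding $\|x-v\|^2$ turns this into

$$\|x-P_Kx\|^2+\|P_Kx-v\|^2\le\|x-v\|^2.\tag{2.2}$$

If $\mu,\alpha,\beta\ge0$ have sum $1$ and $u,v,w\in H$, then

$$\|\mu u+\alpha v+\beta w\|^2\le\mu\|u\|^2+\alpha\|v\|^2+\beta\|w\|^2-\alpha\beta\|v-w\|^2.\tag{2.3}$$

Indeed, on expansion, the right side exceeds the left by $\mu\alpha\|u-v\|^2+\mu\beta\|u-w\|^2$.

We need only the following weak form of Korpelevich's estimate [3].

**Lemma 2.1.** *Let $A:C\to H$ be monotone and $L$-Lipschitz continuous, and let $0<\lambda\le1/L$. For $x\in C$, put $y=P_C(x-\lambda Ax)$ and $t=P_C(x-\lambda Ay)$. Then $\|t-p\|\le\|x-p\|$ for every $p\in\Omega$.*

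*Proof.* Since $\langle Ay,y-p\rangle\ge\langle Ap,y-p\rangle\ge0$, inequality (2.1) gives

$$\langle x-t,t-p\rangle\ge\lambda\langle Ay,t-p\rangle\ge\lambda\langle Ay,t-y\rangle,\qquad\langle x-y,y-t\rangle\ge\lambda\langle Ax,y-t\rangle.$$

Add these, multiply by $2$, and write the left side in terms of norms:

$$\|x-p\|^2-\|t-p\|^2-\|x-y\|^2-\|y-t\|^2\ge2\lambda\langle Ax-Ay,y-t\rangle\ge-2\|x-y\|\,\|y-t\|.$$

Thus $\|x-p\|^2-\|t-p\|^2\ge(\|x-y\|-\|y-t\|)^2\ge0$. ∎

## 3 Results and proofs

**Theorem 3.1.** *Assume the hypotheses of Theorem A, except that $S$ need only be continuous rather than uniformly continuous, and assume (1.3). Then algorithm (1.2) is well defined, and $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to the unique point of $F(S)\cap\Omega$ nearest to $x_1$.*

*Proof.* The term $\|z\|^2$ cancels in the inequality defining $C_n$, so these sets are closed and convex. Whenever $C_{n-1}\neq\emptyset$ we have $x_n=P_{C_{n-1}}x_1$, also for $n=1$, and (2.2) reads

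$$\|x_n-x_1\|^2+\|x_n-v\|^2\le\|v-x_1\|^2,\qquad\forall v\in C_{n-1}.\tag{3.1}$$

**Step 1.** *Each $p\in B_{r_0}(x_1)\cap F(S)\cap\Omega$ lies in every $C_n$. In particular, the algorithm is well defined.*

Clearly $p\in C_0$. If $p\in C_{n-1}$, then Lemma 2.1 and (3.1) give $\|t_n-p\|\le\|x_n-p\|\le r_0$. Hence, by (1.1),

$$\|S^nt_n-p\|^2\le\|x_n-p\|^2+\kappa\|t_n-S^nt_n\|^2+\gamma_nr_0^2+c_n.$$

By (1.3), we may apply (2.3) to $x_n-p$, $t_n-p$ and $S^nt_n-p$. This yields

$$\|z_n-p\|^2\le\|x_n-p\|^2-(\alpha_n-\kappa)\hat\beta_n\|t_n-S^nt_n\|^2+\hat\beta_n(\gamma_nr_0^2+c_n).$$

The last term is at most $\theta_n$, so $p\in C_n$.

**Step 2.** *The sequences $\{x_n\}$, $\{y_n\}$, $\{z_n\}$, $\{t_n\}$ and $\{S^nt_n\}$ have a common limit $x^*$.*

Taking for $v$ in (3.1) a point common to all the $C_n$ shows that $\{x_n\}$ is bounded. In particular, $\inf_n\hat\beta_n>0$. Taking $v=x_m$ with $m\ge n$ gives

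$$\|x_m-x_n\|^2\le\|x_m-x_1\|^2-\|x_n-x_1\|^2.$$

So the bounded sequence $\|x_n-x_1\|^2$ is nondecreasing, hence convergent, and $\{x_n\}$ is Cauchy. Its limit $x^*$ lies in every $C_n$, because these sets are closed and nested. By the definition of $C_n$,

$$\|z_n-x^*\|^2+(a-\kappa)\hat\beta_n\|t_n-S^nt_n\|^2\le\|x_n-x^*\|^2+\theta_n\to0.$$

Therefore $z_n\to x^*$ and $t_n-S^nt_n\to0$. The definition of $z_n$ now gives

$$(\alpha_n+\hat\beta_n)(t_n-x_n)=(z_n-x_n)+\hat\beta_n(t_n-S^nt_n)\to0.$$

As $\alpha_n>a$, we get $t_n\to x^*$ and $S^nt_n\to x^*$. Finally, nonexpansiveness of $P_C$ gives $\|t_n-y_n\|\le\lambda_nL\|x_n-y_n\|\le(1-a)\|x_n-y_n\|$. By the triangle inequality, $a\|x_n-y_n\|\le\|x_n-t_n\|\to0$, so $y_n\to x^*$.

**Step 3.** *The limit $x^*$ is the point of $F(S)\cap\Omega$ nearest to $x_1$.*

We have $S^{n+1}t_{n+1}\to x^*$ and, by continuity, $S^{n+1}t_n=S(S^nt_n)\to Sx^*$. Apply (1.1) with exponent $n+1$ to the pair $t_n,t_{n+1}$ and let $n\to\infty$:

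$$\|Sx^*-x^*\|^2\le\kappa\|x^*-Sx^*\|^2.$$

Since $\kappa<1$, we have $x^*\in F(S)$.

For $v\in C$, inequality (2.1) and the bound $\lambda_n>b/L$ give

$$\langle Ax_n,v-y_n\rangle\ge\lambda_n^{-1}\langle x_n-y_n,v-y_n\rangle\to0.$$

Hence $\langle Ax^*,v-x^*\rangle\ge0$, that is, $x^*\in\Omega$.

For every $p$ as in Step 1, inequality (3.1) gives $\|x^*-x_1\|^2+\|x^*-p\|^2\le\|p-x_1\|^2\le r_0^2$ in the limit. So $x^*$ is strictly closer to $x_1$ than any other point of $F(S)\cap\Omega$, inside or outside $B_{r_0}(x_1)$. ∎

**Remark 3.2.** The proof is simpler than that of [5] in the following respects.

1. Using (3.1) inside the induction gives $\|x_n-p\|\le r_0$ at once. The estimate (3.8) of [5], for which the variable coefficients were designed, is not needed.
2. The same inequality replaces the convergence theorem for projections [5, Lemma 2.6] and identifies the limit. These two uses follow [9].
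3. The convergence of $\{y_n\}$ comes from the triangle inequality, so no residual term has to be carried through the extragradient estimate.
4. The estimate for the powers of $S$ [5, Lemma 2.5] is neither used nor reproved. Comparing $S^{n+1}$ at consecutive iterates is a classical device; see Schu [11] or [10, Lemma 3.7], where it is combined with a Lipschitz bound. Here every term of (1.1) already converges, so no such bound is required.
5. Normal cones and maximal monotonicity give way to the usual limit passage in (2.1), familiar from the finite-dimensional extragradient method.

The first point also shows that the variable coefficients can be removed from the algorithm.

**Corollary 3.3.** *Let $A$, $S$, $x_1$, $r_0$ and the parameter ranges be as in Theorem 3.1, and suppose that $\alpha_n+\beta_n\le1$ for all $n$. Run (1.2) with $\hat\beta_n=\beta_n$ and $\theta_n=\beta_n(\gamma_nr_0^2+c_n)$. Then the conclusion of Theorem 3.1 holds.*

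*Proof.* The only properties of $\hat\beta_n$ and $\theta_n$ used above are (1.3), $\inf_n\hat\beta_n>0$, and $\hat\beta_n(\gamma_nr_0^2+c_n)\le\theta_n\to0$. All three hold for this choice. ∎

We finish by showing that (1.3) cannot be omitted, even if the algorithm is assumed to be well defined.

**Example 3.4.** Let $C=H=\ell^2$, $A=0$ and $L=1$, and let $S$ be the right shift, $Se_j=e_{j+1}$. This isometry satisfies (1.1) with $\kappa=\gamma_n=c_n=0$, and $F(S)\cap\Omega=\{0\}$. Choose

$$x_1=e_1,\qquad r_0=1,\qquad a=b=\tfrac14,\qquad\alpha_n=\tfrac34,\qquad\beta_n=\lambda_n=\tfrac12.$$

All the listed hypotheses of Theorem A hold. Put $w_n=x_n-S^nx_n$. Then $t_n=x_n$ and $z_n=x_n-\hat\beta_nw_n$, so

$$C_n=\{z\in C_{n-1}:2\langle w_n,x_n-z\rangle\ge(\alpha_n+\hat\beta_n)\|w_n\|^2\}.$$

For $n=1$ and $z=0$, the inequality would read $2\ge5/2$. Thus $0$ is outside the closed set $C_1$, and $\{x_n\}$ cannot converge to $0$.

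Nevertheless, every $C_n$ is nonempty. For a nonzero finitely supported vector $w$, let $d(w)$ be the index of its last nonzero coordinate. Suppose inductively that $2=d(w_1)<\dots<d(w_n)$. Then $w_1,\dots,w_n$ are linearly independent, so $C_n\ne\emptyset$. The projection onto this polyhedron has the form $x_{n+1}=x_1-\sum_{i\le n}\mu_iw_i$, with Lagrange multipliers $\mu_i\ge0$. If $\mu_n=0$, the optimality conditions would give $x_{n+1}=P_{C_{n-1}}x_1=x_n$, whereas $x_n\notin C_n$. Hence $d(x_{n+1})=d(w_n)$ and $d(w_{n+1})=d(w_n)+n+1$, which completes the induction.

**Remark 3.5.** Condition (1.3) enters only in Step 1. Step 2 and the proof that $x^*\in F(S)\cap\Omega$ need only a point common to all the $C_n$. Conversely, any limit of $\{x_n\}$ is such a point. So, over the whole parameter range listed in Theorem A, its conclusion holds if and only if all the sets $C_n$ are defined and have a common point.
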